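# Sharp consistency thresholds for the Geometric Dirichlet Means algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Geometric Dirichlet Means (GDM) algorithm estimates topics by pushing k-means centroids away from the center of the data. Its published consistency theorem covers equilateral topic simplices with any number $K$ of topics and any Dirichlet parameter $\alpha$. We show that this statement is false, and we find the sharp thresholds at which it fails. For large $K$ and bounded $\alpha$, the symmetric k-means solution loses optimality in a window running from about $3.5\,K^{-3/2}$ to $\frac{e^\gamma}{2}(\log K)^2\log\log K/K$. Outside the window GDM is consistent, and after whitening it is consistent for every simplex. Inside the window no choice of extension parameters is consistent, except possibly when $\alpha\asymp K^{-4/3}$. We also give a reweighted GDM that works for every simplex, every $K\ge3$ and every unknown $\alpha$. Its error on $M$ documents of length $N$ is $O_P(M^{-1/2}+N^{-1})$.

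## 1 Introduction

In Latent Dirichlet Allocation (LDA; Blei et al., 2003), documents are noisy observations of random points in a simplex, and the topics are its vertices. Likelihood methods and moment methods can both estimate these vertices. A third approach clusters the documents and reads the vertices off the cluster means.

This approach began with the GDM algorithm of Yurochkin and Nguyen (2016). Their Theorem 1(a) asserts consistency for every equilateral simplex and every symmetric Dirichlet distribution. Yurochkin et al. (2019) removed the equilateral assumption by whitening the data, which gave the Voronoi Latent Admixture (VLAD) algorithm.

Both analyses rest on one claim: the optimal $K$ centroids of $\mathrm{Dir}_K(\alpha)$ lie on the medians of the simplex. The claim is deduced from uniqueness of the k-means optimum, and uniqueness from convexity. But the k-means objective is not convex in the centroids, and symmetric distributions can have asymmetric optima (Tarpey, 1994). Optimal centroids have been studied for the uniform triangle (Dettmann and Roychowdhury, 2017). We know of no earlier result that decides the claim for large $K$.

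We make three contributions.

1. We find, with sharp constants, the two thresholds between which the symmetric solution is not optimal.
2. We prove that GDM and VLAD are consistent beyond these thresholds, with no regularity assumption on the k-means objective, and that both thresholds are sharp for both algorithms.
3. We repair GDM so that it needs no condition on the shape of the simplex or on $\alpha$, and we prove a rate for documents of finite length.

Section 2 fixes notation and Section 3 states the results. Section 4 compares them with earlier guarantees, and Section 5 lists what remains open. All proofs are in the Supplement.

## 2 Background on topic models

Let $\beta_1,\dots,\beta_K\in\Delta^{V-1}$ be affinely independent topics, with $K\ge3$. Independently for $m=1,\dots,M$, let
$$\theta_m\sim\mathrm{Dir}_K(\alpha),\qquad p_m=\sum_k\theta_{mk}\beta_k,\qquad w_m\sim\mathrm{Multinomial}(p_m,N_m),$$
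and put $\bar w_m=w_m/N_m$. The error of an estimate is $\max_k\|\hat\beta_k-\beta_k\|$, minimized over relabelings.

**Convex geometry of topics.** The topic simplex $B=\mathrm{Conv}(\beta_1,\dots,\beta_K)$ is an affine image of $T=\mathrm{Conv}(f_1,\dots,f_K)$, where $f_k=e_k-K^{-1}\mathbf 1$. The affine map is a similarity when $B$ is equilateral. A document with proportions $\theta$ corresponds to $X=\theta-K^{-1}\mathbf 1\in T$.

Let $s_1\ge s_2\ge\cdots$ be the ordered coordinates of $\theta$, and write
$$a=K\alpha,\qquad \sigma=\|f_k\|^2=1-1/K,\qquad \mu=\mathbb Es_1,\qquad \rho=(\mu-1/K)/\sigma .$$
Since $s_1\ge\|\theta\|^2$ and $\mathbb E\|\theta\|^2=(\alpha+1)/(a+1)$, we have $1/(1+a)\le\rho\le\mu\le1$.

## 3 Geometric inference of topics

### 3.1 Geometric Dirichlet Means and its variants

GDM computes the mean $\hat C$ of the data and centroids $\hat\mu_1,\dots,\hat\mu_K$ that globally minimize the k-means objective. It returns
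$$\hat\beta_k=\hat C+m_k(\hat\mu_k-\hat C),\tag{1}$$
after setting any negative entries to zero and renormalizing. The default extension parameter is $m_k=R_k/\|\hat\mu_k-\hat C\|$, where $R_k$ is the largest distance from $\hat C$ to a point of cluster $k$. The variant tGDM tunes the $m_k$ on the data.

*Whitened GDM* is the same procedure in the norm given by the pseudo-inverse of the sample covariance. VLAD is whitened GDM with a single extension parameter shared by all $k$.

### 3.2 Consistency thresholds

As in the theorem of Yurochkin and Nguyen, the data in this subsection are $p_1,\dots,p_M$. The clustering step then has the following population version.

**Problem 1.** Find a codebook $\mathbf q=(q_1,\dots,q_K)\in T^K$ that minimizes $\mathbb E\min_k\|X-q_k\|^2$.

Optimal codebooks exist. Each has $K$ distinct codewords, whose Voronoi cells have positive mass and have the codewords as their means (Graf and Luschgy, 2000, Theorems 4.1 and 4.12). We identify codebooks that differ by a relabeling.

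The *symmetric codebook* $\mathbf q^*$ has $q_k^*=\rho f_k$, the mean of the cell $A_k^*=\{\theta_k=s_1\}$. A codebook is *aligned* if $q_k=\rho_kf_k$ for some $\rho_k\ge0$, so that each median carries one codeword.

For $z\le1$ define
$$h(z)=\int_{1/3}^{1/2}\frac{(z-2x)_+}{x(1-x)}\log\frac{x}{1-2x}\,dx,\qquad \kappa=\min_{0\le t<1/\sqrt3}\frac{(1-t)^2}{h(1-t^2)}.\tag{2}$$
Numerically $\kappa\approx12.1$; the proofs do not use this value. With $\gamma$ denoting Euler's constant, the thresholds are
$$\alpha_-=\sqrt\kappa\,K^{-3/2},\qquad \alpha_+=\frac{e^\gamma}{2}\,\frac{(\log K)^2\log\log K}{K}.\tag{3}$$

Fix $A>0$ and $\varepsilon\in(0,1)$. We say that $\alpha$ is *inside the window* if $(1+\varepsilon)\alpha_-\le\alpha\le(1-\varepsilon)\alpha_+$. It is *outside the window* if $\alpha\le(1-\varepsilon)\alpha_-$ or $\alpha\ge(1+\varepsilon)\alpha_+$. There are constants $K_0$ and $\Lambda$, depending only on $A$ and $\varepsilon$, such that the next four statements hold for all $K\ge K_0$ and $0<\alpha\le A$.

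**Lemma 1.** Outside the window, $\mathbf q^*$ is the unique optimal codebook.

**Lemma 2.** Inside the window, $\mathbf q^*$ is not optimal.

**Lemma 3.** Inside the window, if $\alpha K^{4/3}\notin[\Lambda^{-1},\Lambda]$, then no optimal codebook is aligned.

The reason for the window is simple. Giving up one codeword of $\mathbf q^*$ costs $O(1/K)$. Placing it near the center helps all documents that have no dominant topic, and inside the window these are numerous enough to repay the cost.

**Theorem 1.** Hold $K$ and $\alpha$ fixed and let $M\to\infty$.

(a) Let $\alpha$ be outside the window. If $B$ is equilateral, the error of GDM with default extension parameters tends to zero almost surely. For every $B$, the same holds for whitened GDM, and for VLAD with extension parameter $1/\rho$.

(b) Let $\alpha$ be inside the window, and let the topics have positive entries. Consider GDM with $B$ equilateral, or whitened GDM with any $B$. There is $\epsilon_0>0$ such that, for every data-dependent choice of $m_1=\dots=m_K>0$, the limit inferior of the error is almost surely at least $\epsilon_0$.

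(c) If in addition $\alpha K^{4/3}\notin[\Lambda^{-1},\Lambda]$, the conclusion of (b) holds for every data-dependent choice of $m_1,\dots,m_K>0$. This includes the default choice and tGDM.

### 3.3 oGDM: geometric inference from the outer documents

The failure comes from documents near the center, so we give them zero weight. Yurochkin and Nguyen (2016) suggested discarding such documents to save computation, and a central ball is also set aside by Yurochkin et al. (2017). Step 1 below is taken from VLAD. Step 2 uses the Dirichlet third moment, as spectral methods do.

**Algorithm 1 (outer GDM).** *Input:* $\bar w_1,\dots,\bar w_M$ and $K$.

1. Let $\hat C$ be the sample mean and $\hat\Sigma$ the best rank $K-1$ approximation of the sample covariance. Put $z_m=(\hat\Sigma^\dagger)^{1/2}(\bar w_m-\hat C)$.
2. Let $\hat a>0$ solve
$$4(K-1)(K-2)\frac{\hat a+1}{(\hat a+2)^2}=\Big\|\frac1M\sum_mz_m^{\otimes3}\Big\|_F^2 .$$
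If there is no solution, take $\hat a=1$. Put $y_m=z_m/\sqrt{K(\hat a+1)}$.
3. Let $\hat\mu_1,\dots,\hat\mu_K$ be optimal weighted k-means centroids of the $y_m$, with weights $\omega(y_m)=(\|y_m\|^2-\sigma+0.01)_+^3$.
4. Return $\hat\beta_k=\hat C+\sqrt{(K-1)(\hat a+1)}\;\hat\Sigma^{1/2}\hat\mu_k/\|\hat\mu_k\|$.

If a step is undefined, the output is arbitrary.

**Theorem 2.** Fix any $K\ge3$, any $\alpha>0$ and any affinely independent topics. If $N_m\ge N$ for all $m$, the error of Algorithm 1 is $O_P(M^{-1/2}+N^{-1})$ as $M,N\to\infty$ at arbitrary relative speeds.

## 4 Comparison with earlier guarantees

**Comparison to GDM.** Theorem 1(a) proves the assertion of Yurochkin and Nguyen for each fixed $\alpha$ and all large $K$, and extends it to all simplices by whitening. Theorem 1(c) disproves their assertion for $\alpha=a/K$ with any fixed $a>0$ and all large $K$. This scaling is common, and their corpus experiment uses $a=5$, although with $K\le20$.

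Their Theorem 1(b), in which $\alpha\to0$ with $M$ fixed, also needs an amendment. With limiting probability $K^{1-M}$ all documents approach one vertex, and then so do all the estimates.

**Comparison to VLAD.** Yurochkin et al. (2019) state a rate $M^{-1/2}$ for noiseless data under a Hessian condition on the k-means objective. By Theorem 1(b), this conclusion fails throughout the window. For multinomial noise their bound has an additional term of order $N^{-1/6}$ and needs further conditions. Theorem 2 has $N^{-1}$ in its place, needs no such conditions, and does not require $\alpha$ to be known.

**Other estimators.** Consistency can also be reached without k-means. Conic Scan-and-Cover attains it on noiseless data, given the incenter and suitable tuning (Yurochkin et al., 2017). Given $a$, the spectral method attains the rate $M^{-1/2}$ with three words per document (Anandkumar et al., 2012). Theorem 2 therefore improves the guarantees for the GDM family, but it is not a better rate for LDA in general.

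## 5 Discussion

For large $K$ and bounded $\alpha$, Theorem 1 locates both points at which clustering stops finding the topic directions. It leaves three questions open.

First, when $\alpha\asymp K^{-4/3}$ we exclude a common extension parameter but not separate ones. An asymmetric optimum might happen to be aligned there.

Second, we do not compute $K_0$ or the bias $\epsilon_0$, which may be small. The constant in Theorem 2 is not explicit either, and few documents receive positive weight when $a$ is large.

Third, Theorem 1 does not cover $\alpha$ growing with $K$. The limit $\alpha\to\infty$ leads to the Gaussian simplex problems studied by Mulgund (2026) and Gou and Long (2026).

## A Supplementary material

It suffices to prove Lemmas 1–3 for large $K$ along each sequence with $K\to\infty$ and $\alpha\le A$. For Lemma 3 we may assume that $Ka^3$ tends to $0$ or to $\infty$. We pass to subsequences freely. Positive constants $c,C$ and all $o(\cdot)$ terms are uniform over codebooks.

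### A.1 Estimates for the Dirichlet distribution

Let $\mathbb P_k$ be the law $\mathrm{Dir}(\alpha\mathbf 1+e_k)$. Then
$$\mathbb E[\theta_kF]=K^{-1}\mathbb E_kF.\tag{4}$$
If $F\ge0$ is invariant under permutations of the coordinates and $u\perp\mathbf 1$ is a unit vector, exchangeability gives
$$\mathbb E[F\langle u,X\rangle^2]=\frac{\mathbb E[F\|X\|^2]}{K-1}\le\frac{\mathbb EF}{K-1}.\tag{5}$$

Iterating (4) gives the usual stick-breaking description. In size-biased order the coordinates of $\theta$ are $\xi_1,(1-\xi_1)\xi_2,\dots$, with independent $\xi_i\sim\mathrm{Beta}(1+\alpha,a-i\alpha)$. Each $1-\xi_i$ is stochastically smaller than $\mathrm{Beta}(a,1)$. Hence $\mathbb E(1-\xi_i)\le a$ and
$$\mathbb E(1-s_1-\dots-s_n)\le a^n.\tag{6}$$

When $a$ is bounded, the beta densities give two facts that we use repeatedly. Under $\mathbb P$, and under $\mathbb P_k$ with $k\ne j$, the density of $\theta_j$ lies between $c\alpha$ and $C\alpha$ on each fixed compact subinterval of $(0,1)$. Also $\mathbb P(\theta_j>0.9)\ge c/K$.

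If $a\to a_0\in(0,\infty)$, then
$$\liminf\mathbb P(s_1\le y)>0\quad\text{for every }y\in(0,1).\tag{7}$$
To see this, require $\xi_1,\dots,\xi_n\in[y/2,y]$, where $(1-y/2)^n\le y$.

**Lemma 4.** Suppose $a\to0$.

(i) $\mathbb P(s_1\le y)\le Ca^3y^3$ for $y\le1/6$. In particular $\mathbb Es_1^{-2}\le C$.

(ii) $\mathbb P(s_1\le1/2)\le Ca^2$.

(iii) $\mathbb E(z-2s_1)_+=a^2(h(z)+o(1))$ uniformly in $z\le1$. In particular $\mathbb P(s_1\le0.4)\ge ca^2$.

*Proof.* (i) By (6) and Markov's inequality, the probability is at most $2a^n$ with $n=\lfloor1/(2y)\rfloor\ge3$.

(ii) The event forces $\xi_1\le1/2$ and $1-\xi_2\ge1/2-\xi_1$. The density of $\xi_1$ on $[0,1/2]$ is at most $Ca$, and $\mathbb P(1-\xi_2\ge x)\le a\log(1/x)$. Integrating gives the bound.

(iii) Let $e(\theta)$ be the sum of $\theta_i\theta_j\theta_k$ over ordered triples of distinct indices. If $s_1\le1/2$, then $e\ge(1-s_1)(1-2s_1)$. So $F=(z-2s_1)_+/e$ is at most $2$. By symmetry,
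$$\mathbb E[Fe]=\frac{K(K-1)(K-2)\alpha^3}{a(a+1)(a+2)}\,\mathbb E'F=(1+o(1))\frac{a^2}{2}\mathbb E'F,$$
where $\mathbb E'$ refers to $\mathrm{Dir}(\alpha\mathbf 1+e_1+e_2+e_3)$. Under this law, $(\theta_1,\theta_2,\theta_3)$ tends to the uniform distribution on $\Delta^2$ and the remaining mass tends to zero. Therefore
$$\tfrac12\mathbb E'F\to\int_{\Delta^2}\frac{(z-2\max_ix_i)_+}{6x_1x_2x_3}\,dx_1dx_2=h(z).$$
The last equality follows by ordering the $x_i$ and integrating out the middle one. Monotonicity in $z$ and continuity of $h$ give uniformity. ∎

**The gamma representation.** Now suppose $a\to\infty$. Write $\theta=G/(aZ)$, where the $G_i$ are independent $\mathrm{Gamma}(\alpha)$ variables and $Z=a^{-1}\sum_iG_i$. The variable $Z$ is independent of $\theta$ and has mean one. Chernoff's bound gives $\mathbb P(|Z-1|>\tau)\le2e^{-a\tau^2/4}$ for $\tau\le1/2$. Put
$$\nu(x)=K\mathbb P(G_1>x)=\frac{a\,x^{\alpha-1}e^{-x}}{\Gamma(1+\alpha)}\int_0^\infty(1+t/x)^{\alpha-1}e^{-t}dt,\tag{8}$$
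and define $L$ by $\nu(L)=1$.

The integral in (8) is the reciprocal of the hazard rate. It tends to $1$ as $x\to\infty$, uniformly in $\alpha\le A$. Consequently:

- $L\sim\log a$, and $\nu(\lambda L)=a^{1-\lambda+o(1)}$ for fixed $\lambda>0$;
- $\nu(L+x)\to e^{-x}$ for fixed $x$;
- $\nu(L+x)\le e^{-x/2}$ for $x\ge0$, and $\nu(L-x)\ge e^{x/4}$ for $0\le x\le L$.

The two largest of the $G_i$ satisfy
$$\mathbb P(G_{(1)}\le x)=(1-\nu(x)/K)^K,\qquad\mathbb P(G_{(2)}\le x)\le(1+\nu(x))e^{-\sigma\nu(x)}.\tag{9}$$
Thus $G_{(1)}-L$ is uniformly integrable and has a Gumbel limit. Also $\mathbb P(G_{(2)}\le L,\ G_{(1)}>L+1)\ge c$. It follows that
$$a\mu=\mathbb EG_{(1)}=L+\gamma+o(1),\qquad\ell:=a\rho=L+O(1),\qquad\mathbb E(G_{(1)}-G_{(2)})\ge c.\tag{10}$$

Finally, let $\chi(x)=e^x-1-x\ge0$. Suppose $\|u\|\le1$, $|\lambda|\le2$ and $\lambda u_i\le1-\tau$ for all $i$. Since $-\log(1-x)-x\le C_\tau x^2$ for $x\le1-\tau$,
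$$\mathbb E\chi\Big(\lambda\sum_iu_i(G_i-\alpha)\Big)\le e^{4C_\tau\alpha}-1\le C'_\tau\alpha.\tag{11}$$

**Lemma 5.** Suppose $a\to\infty$.

(i) If $\alpha\le(1-\varepsilon)\alpha_+$, then $K\mathbb E(\mu-2s_1)_+/\mu\to\infty$.

(ii) If $\alpha\ge(1+\varepsilon)\alpha_+$, then $\mathbb P(2s_2\le\mu+1/K)=o(1/(Ka^2))$.

*Proof.* If $a\le(\log K)^3$, then (8) gives $ae^{-L}\sim L$. For $x=(L+\gamma)/2+o(1)$ it follows that
$$\nu(x)\sim\nu_0:=2e^{-\gamma/2}\sqrt{a/\log a}.$$
The quantity $\nu_0$ increases with $a$, and $\nu_0\sim\sqrt\lambda\log K$ at $a=\lambda K\alpha_+$.

(i) Let $\zeta=L^{-2}$. If $G_{(1)}\le(1-\zeta)^2a\mu/2$ and $Z\ge1-\zeta$, then $\mu-2s_1\ge\zeta\mu$. This event has probability at least
$$e^{-(1+o(1))\nu_0}-2e^{-a/(4L^4)}\ge K^{-1+c}.$$
Since $\zeta=K^{-o(1)}$, the claim follows.

(ii) Let $x=(a\mu+\alpha)/2$. By independence,
$$\mathbb P(as_2\le x)\,\mathbb P(Z\le1)\le\mathbb P(G_{(2)}\le x),$$
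and $\mathbb P(Z\le1)\to1/2$. If $a\le(\log K)^3$, then $\nu(x)\ge(1+c)\log K$. Otherwise $\nu(x)=a^{1/2+o(1)}\gg\log(Ka^2)$. In both cases (9) gives the claim. ∎

### A.2 Proofs of technical lemmas

For a codeword $q$ put
$$g_q=2\langle q,X\rangle-\|q\|^2=\|X\|^2-\|X-q\|^2 .$$
Problem 1 is to maximize $\mathcal G(\mathbf q)=\mathbb EY$, where $Y=\max_kg_{q_k}$. The ordered values of the $g_{q_k^*}$ are $g_{(i)}=\rho(2s_i-\mu-1/K)$.

#### Proof of Lemma 1

We use a population form of the linear programming certificates for clustering of Nellore and Ward (2015) and Awasthi et al. (2015). We keep one additional negative term, which gives the constant $\kappa$.

Fix $\eta\in(0,1/2]$ and put
$$v=(1-\eta)g_{(1)}+\eta g_{(2)},\qquad\Phi(q)=\mathbb E(g_q-v)_+ .$$
Each $q_k^*$ has $\Phi(q_k^*)=\Phi^*:=2\eta\rho\,\mathbb E(s_1-s_2)/K$, and $\mathcal G(\mathbf q^*)=\mathbb Ev+K\Phi^*$.

Call a codeword *near* if it lies in a specified ball around some $q_k^*$, and *far* otherwise. We will show that $\Phi(q)<\Phi^*$ for every near $q$ other than the $q_k^*$. Since $Y=v+(Y-v)_+-(v-Y)_+$, a codebook with $n$ far codewords then satisfies
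$$\mathcal G(\mathbf q)-\mathcal G(\mathbf q^*)\le\mathbb E\max_{q_k\text{ far}}(g_{q_k}-v)_+-n\Phi^*-\mathbb E(v-Y)_+,\tag{12}$$
where an empty maximum is zero. The inequality is strict if some near codeword is not among the $q_k^*$. Optimal codewords are distinct, so it then suffices to show that the right side is negative when $n\ge1$.

For near codewords we use one local inequality. Let $q=q_1^*+\delta$ and $0\le b\le\|\delta\|^2$, and put
$$D=2\eta\rho\big(\theta_1-\max_{i\ge2}\theta_i\big),\qquad\Delta=2\langle\delta,X-q_1^*\rangle-b .$$
Then $g_q-v\le D+\Delta$ and $\mathbb ED_+=\Phi^*$. Moreover $\mathbb E[\Delta;D>0]=-b/K$, because $q_1^*$ is the mean of $A_1^*$. The pointwise bound $(D+\Delta)_+\le D_++\Delta\mathbf 1_{D>0}+(|\Delta|-|D|)_+$ now gives
$$\Phi(q)-\Phi^*\le-b/K+\mathbb E(|\Delta|-|D|)_+.\tag{13}$$

**Below the window: near codewords.** Here $Ka^2\le(1-\varepsilon)\kappa$, so $a\to0$ and $\rho\to1$. Fix $\eta\le0.01$, small in terms of $\varepsilon$. Near means within distance $d=\eta/100$ of some $q_k^*$.

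Take $b=\|\delta\|^2$, so that $|\Delta|\le5\|\delta\|$. The last integrand in (13) vanishes unless
$$\big|\theta_1-\max_{i\ge2}\theta_i\big|\le x:=3\|\delta\|/\eta\le0.03 .$$
With $S=\theta_1+\theta_2$, this event has probability at most
$$\mathbb P(s_1\le2x)+K\,\mathbb P\big(|\theta_1-\theta_2|\le x,\ S\ge2x,\ S\ge\max_{i\ge3}\theta_i\big).$$
The ratio $\theta_1/S$ is $\mathrm{Beta}(\alpha,\alpha)$ and independent of $(S,\theta_3,\dots,\theta_K)$. Its density on $[1/4,3/4]$ is at most $C\alpha$. So the second term is at most
$$CK\alpha x\,\mathbb E[S^{-1};S\ge s_1]\le CK\alpha x\,\mathbb E[S/s_1^2]=2C\alpha x\,\mathbb Es_1^{-2}.$$
By Lemma 4(i), the total is at most $C(a^3+\alpha)x=o(x/K)$. Hence (13) gives $\Phi(q)-\Phi^*\le-(1-o(1))\|\delta\|^2/K$.

**Below the window: far codewords.** Let $n\ge1$, and let $r$ be the smallest norm of a far codeword. Put $E_k=\{\theta_k\ge1-\sqrt a\}$, and let $E_0$ be the complement of their union. By (6), $\mathbb P(E_0)\le\sqrt a$, so $\mathbb P(E_k)=(1-o(1))/K$. We have $\Phi^*=(2\eta+o(1))/K$, and
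$$g_q-v=2\eta-\|q-f_k\|^2+o(1)\quad\text{on }E_k.\tag{14}$$
For given $q$, this can be positive for at most one $k$. So each far $q$ satisfies
$$\mathbb E[(g_q-v)_+;E_0^c]\le(2\eta-d^2+o(1))/K .$$

On $E_0$ use $g_q\le-(1-\eta)\|q\|^2+\langle u,X\rangle^2/\eta$, where $u$ is the direction of $q$. By (5), the last term contributes $o(1/K)$ per codeword. The right side of (12) is therefore at most
$$-\frac{nd^2}{2K}+I-\mathbb E(v-Y)_+,\qquad I=\mathbb E\big[(-(1-\eta)r^2-v)_+;E_0\big].\tag{15}$$

If $r\ge0.9$, the integrand of $I$ vanishes unless $s_1\le1/6$. Then $I=O(a^3)=o(1/K)$, and (15) is negative.

Suppose $r<0.9$. Since $\mu\le1$,
$$-v\le\rho(1-2\eta)(1-2s_1)+2\eta(1-s_1-s_2)+1/K .$$
So the integrand of $I$ is at most
$$\big(1-(1-\eta)r^2-2s_1\big)_++2\eta(1-s_1-s_2)+1/K .$$
The function $h$ is Lipschitz. Lemma 4(iii), (6) and the definition of $\kappa$ give
$$KI\le Ka^2h(1-r^2)+C\eta+o(1)\le(1-\varepsilon)(1-r)^2+C\eta+o(1),$$
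with $C$ independent of $\eta$.

Now assign to each vertex $f_k$ a nearest codeword. If two vertices share one, their squared distances to it sum to at least $1$. Otherwise the assignment is a bijection, and the codeword of norm $r$ is nearest to some vertex, at distance at least $\sqrt\sigma-r$. Applying (14) at these one or two vertices gives
$$K\,\mathbb E(v-Y)_+\ge(1-r)^2-4\eta-o(1).$$
Thus $K$ times (15) is at most $-\varepsilon/100+C\eta+o(1)$, which is negative for small $\eta$.

**Above the window: near codewords.** Take $\eta=1/2$. We prove a statement that is also needed for Lemma 3: there is $d>0$ such that, whenever $a\ge(\log K)^{3/2}$ and $K$ is large,
$$\Phi(q_1^*+\delta/a)<\Phi^*\quad\text{for }\delta\perp\mathbf 1,\ 0<\|\delta\|\le dL.\tag{16}$$
In the proof of (16), constants do not depend on $d$ once $d$ is small.

Put $t=\min(\|\delta\|^2,dL)$. Apply (13) to the perturbation $\delta/a$, with $b=t/a^2$. We may multiply integrands by $Z$, which is independent of $\theta$ and has mean one. With $H=\max_{i\ge2}G_i$,
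$$a^2ZD=\ell(G_1-H),\qquad a^2Z\Delta=2\langle\delta,G\rangle-(2\ell\delta_1+t)Z .$$
The second expression is affine in $G_1$, with slope at most $\ell/2$ in absolute value. At $G_1=H$ it equals
$$\Delta_0=2U+2\delta_1(H-\alpha-\ell Z_0)-tZ_0,$$
where $U=\sum_{i\ge2}\delta_i(G_i-\alpha)$ and $Z_0=(H+\sum_{i\ge2}G_i)/a$. Put $W=2|\Delta_0|/\ell$. The pair $(W,H)$ is independent of $G_1$, and
$$a^2\big(\Phi(q_1^*+\delta/a)-\Phi^*\big)\le-\frac tK+\frac\ell2\,\mathbb E(W-|G_1-H|)_+.\tag{17}$$

By Section A.1, the variables $U/\|\delta\|$, $H-L$ and $\ell(Z_0-1)$ have bounded subexponential norms. Also, each exponential moment of $(L-H)_+$ is bounded. So $W$ has subexponential norm at most $C\lambda$, where $\lambda=(\|\delta\|+t)/L\le2d$. We split the expectation in (17) into three parts and bound each by $C\lambda^2/K$.

*Part 1: $H<L/4$ or $Z_0>3$.* This event has probability at most $K^{-20}$, because $\nu(L/4)\ge(\log K)^{1.1}$ and $Z_0\le2Z$.

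The integral over $G_1$ is always at most $CW^2/H$. For $W\le H/2$ this holds because the density of $G_1$ at $x$ is at most $C/x$. For $W>H/2$ it holds because $W\le2W^2/H$. Since $H\ge K^{-1}\sum_{i\ge2}G_i$, we have $\|1/H\|_{L^4}\le K$. Hölder's inequality bounds this part by $C\lambda^2K^{-9}$.

*Part 2: $H\ge L/4$, $Z_0\le3$ and $W\le H/2$.* The density of $G_1$ is at most $2/K$ at $L$, and its logarithmic derivative lies in $[-2,0]$ on $[L/8,\infty)$. For small $d$, this part is therefore at most
$$2K^{-1}\,\mathbb E\big[W^2e^{2(L-H)_++2W}\big]\le C\lambda^2/K .$$

*Part 3: $H\ge L/4$, $Z_0\le3$ and $W>H/2$.* Here $W\le C|U|/L+CdH$. For small $d$ this forces $W\le C|U|/L$ and $|U|\ge cL^2$. By (11), applied to $\pm U/(2\|\delta\|)$, this part is at most
$$C\alpha\frac{\|\delta\|}{L}e^{-cL^2/\|\delta\|}\le C\,\frac{e^{2L}}{K}\,e^{-cL/(2d)}\,\frac{\|\delta\|^2}{L^3}\le\frac{C\lambda^2}{K}.$$

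Finally, $L\lambda^2\le2(\|\delta\|^2+t^2)/L\le2t(1/L+2d)$. So the right side of (17) is negative for small $d$. This proves (16).

**Above the window: far codewords.** By (10), $a^2\Phi^*\ge cL/K$. It suffices to show that $a^2\Phi(q)=o(1/K)$ whenever $\|aq-\ell f_k\|>dL$ for all $k$.

Write $aq=ru$, with $r\ge0$ and $u\perp\mathbf 1$ a unit vector. Put $d_1=d^2/16$. Then
$$|r-L|\ge d_1L\quad\text{or}\quad\max_iu_i\le1-d_1.\tag{18}$$
Otherwise some $k$ would have $\|ru-\ell f_k\|\le(d_1+\sqrt{2d_1}+o(1))L<dL$.

Fix $\tau>0$, small in terms of $d_1$, and let $E=\{G_{(2)}\ge(1-\tau)L,\ |Z-1|\le\tau\}$. On $E$,
$$a^2Zv=\ell\big(G_{(1)}+G_{(2)}-(a\mu+\alpha)Z\big)\ge(1-4\tau)L^2 .$$
So $E$ contributes nothing if $r=0$. If $r>0$, then on $E$
$$a^2Z(g_q-v)\le2r(\langle u,G\rangle-y),\qquad y=(1-4\tau)\frac{r^2+L^2}{2r}.$$
Take $\lambda=1-\tau$ in the first case of (18) and $\lambda=1+d_1$ in the second. In both cases $\lambda u_i\le1-\tau$ and $\lambda y\ge(1+d_1^2/8)L$. Also $r\le4y$. By (11), the contribution of $E$ is at most $C\alpha ye^{-\lambda y}$. This is $o(1/K)$, since $\alpha=e^{(1+o(1))L}/K$.

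On $E^c$ use $(g_q-v)_+\le v_-+\langle u,X\rangle^2$. Lemma 5(ii) gives $a^2\mathbb Ev_-=o(1/K)$. By (9), $\mathbb P(E^c)\le\exp(-a^{\tau/2})$. Thus (5) and the Cauchy–Schwarz inequality give $a^2\mathbb E[Z\langle u,X\rangle^2;E^c]=o(1/K)$. ∎

#### Proof of Lemma 2

Replace $q_1^*$ by $tf_1$, where $0\le t\le1$. The loss on $A_1^*$ is at most $\sigma(\rho-t)^2/K$. Elsewhere the old codeword is still available, and $g_{tf_1}\ge-t^2-2t/K$. The event $A_1^*$ is independent of $s_1$. So the replacement is a strict improvement if
$$K\,\mathbb E\big(\rho(\mu+1/K-2s_1)-t^2-2t/K\big)_+>(\rho-t)^2.\tag{19}$$

If $a\to0$, take the minimizer $t$ in (2). We have $\rho,\mu\to1$ and $Ka^2\ge(1+\varepsilon)\kappa$. By Lemma 4(iii), the left side of (19) is at least $(1+\varepsilon-o(1))(1-t)^2$, which suffices.

Otherwise take $t=0$. Then (19) follows from $K\mathbb E(\mu-2s_1)_+>\mu$. This holds by (7) if $a\to a_0\in(0,\infty)$, and by Lemma 5(i) if $a\to\infty$. ∎

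#### Proof of Lemma 3

Suppose $q_k=\rho_kf_k$ is optimal, with $0\le\rho_1\le\dots\le\rho_K\le1$. Let $A_k$ be its cells and $\pi_k$ their masses. Since $\sum_k\pi_kq_k=0$, all the products $\pi_k\rho_k$ equal one number $b$. It is positive because the codewords are distinct.

We have $K\sigma b=\sum_k\mathbb E[X_k;A_k]\le\sigma\rho$. Also $\mathcal G(\mathbf q)=\sigma b\sum_k\rho_k\ge\mathcal G(\mathbf q^*)=\sigma\rho^2$. Hence
$$\rho^2/\rho_K\le Kb\le\rho,\qquad K^{-1}\sum_k\rho_k\ge\rho.\tag{20}$$
Since $Y\le1$, some cell has $\mathbb E[Y_+;A_k]\le1/K$. Moving its codeword to $0$ gives a value of at least $\mathbb EY_+-1/K$. Optimality therefore implies
$$\mathbb EY_-\le1/K.\tag{21}$$
Write $g_{q_k}=g_k(\theta_k)$, where $g_k(x)=2\rho_k(x-1/K)-\sigma\rho_k^2$. Then
$$g_j(x)-g_k(x)=(\rho_k-\rho_j)\big(\sigma(\rho_j+\rho_k)-2(x-1/K)\big).\tag{22}$$

**Case 1: $a\to\infty$.** Put $r_k=a\rho_k$, so that $\mathbb E[G_k;A_k]=(\sigma r_k+\alpha)\pi_k$. We first show that $r_k=(1+o(1))L$ uniformly in $k$.

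If $\sigma r_K-1\ge L$, then (20) gives
$$\frac{\ell^2}{Kr_K^2}\le\pi_K\le\mathbb E(G_K-\sigma r_K+1)_+\le\frac2Ke^{-(\sigma r_K-1-L)/2}.$$
So $r_K\le L+C$ in any case. By (20), $Kab\ge L-C$, and at least half of the $r_k$ equal $L+O(1)$.

Suppose $r_1\le(1-d)L$ for a fixed $d>0$, and take $\tau$ small in terms of $d$. We have
$$\sigma Kab\le K\mathbb E[G_1;A_1]=a\,\mathbb P_1(A_1),$$
where we realize $\mathbb P_1$ by taking $G_1\sim\mathrm{Gamma}(1+\alpha)$. Outside an event of $\mathbb P_1$-probability at most $\exp(-a^{\tau/2})$, we have $|Z-1|\le\tau$, and $G_j\ge(1-\tau)L$ for some $j\ne1$ with $r_j=L+O(1)$. There, $g_1(\theta_1)\ge g_j(\theta_j)$ forces
$$G_1\ge(1-4\tau)\frac{L^2+r_1^2}{2r_1}\ge(1+d^2/4)L .$$
This has probability $a^{-1-d^2/4+o(1)}$. Thus $Kab\to0$, a contradiction. So all $r_k$ equal $(1+o(1))L$.

If $a\ge(\log K)^{3/2}$, then (16) and (12) give $\mathcal G(\mathbf q)\le\mathcal G(\mathbf q^*)$. This contradicts Lemma 2.

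If $a<(\log K)^{3/2}$, then $Y\le-cL^2/a^2$ on $\{G_{(1)}\le0.4L,\ Z\ge0.9\}$. This event has probability at least $\exp(-a^{0.61})=K^{-o(1)}$, which contradicts (21).

**Case 2: $a$ is bounded.** Now $b\asymp1/K$ by (20), and $Ka^2\ge\kappa$. Equal radii would give $\mathbf q=\mathbf q^*$, so $\rho_1<\rho_K$ by Lemma 2.

*Step 1: a balance identity.* Alignment gives $\mathbb E[\theta_1-\theta_K;A_j]=0$ for $1<j<K$. Put $y=\max_{1<j<K}g_j(\theta_j)$. Summing over $j$ gives
$$\mathbb E[\theta_1-\theta_K;\ g_1(\theta_1)<y,\ g_K(\theta_K)<y]=0 .$$
Exchange $\theta_1$ and $\theta_K$ on $\{\theta_1<\theta_K\}$ and cancel the common part of the two events. The result is $I_+=I_-$, where
$$\begin{aligned}
I_+&=\mathbb E\big[(\theta_1-\theta_K)_+;\ g_1(\theta_1)<y,\ g_K(\theta_K)<y<g_K(\theta_1)\big],\\
I_-&=\mathbb E\big[(\theta_1-\theta_K)_+;\ g_K(\theta_1)<y,\ g_1(\theta_K)<y<g_1(\theta_1)\big].
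\end{aligned}$$

*Step 2: at most one codeword is short.* Since $g_2(0)\le g_1(0)$, deleting $q_2$ lowers $Y$ by at most $2\rho_2\theta_2$.

Suppose $a\to a_0>0$. On $\{s_1\le\rho_1/4\}$ we have $Y\le-\rho_1^2/4$, so (7) and (21) force $\rho_1\to0$. Deleting $q_2$ costs at most $2\rho_2/K$. Inserting $f_1$ then gains at least $c/K$ on $\{\theta_1>0.9\}$. Hence $\rho_2\ge c$.

Suppose $a\to0$, and move $q_2$ to $f_2$. The gain on $\{\theta_2\ge1-\sqrt a\}$ is at least $((1-\rho_2)^2-o(1))/K$. By (4), the loss elsewhere is at most $2\mathbb P(1-\xi_1>\sqrt a)/K\le2\sqrt a/K$. Hence $\rho_2\to1$.

*Step 3: bounds on the radii.* We claim that
$$a\to0\text{ and }\rho_1\to0\quad\Longrightarrow\quad1-\rho_2\le Ca\ \text{ and }\ \rho_1\le\frac{C}{Ka^2}.\tag{23}$$
On $A_2$ we have $g_2(\theta_2)\ge g_1(0)=-o(1)$, so $\theta_2\ge1/3$. Thus
$$\sigma(1-\rho_2)\pi_2=\mathbb E[1-\theta_2;A_2]\le3\,\mathbb E[\theta_2(1-\theta_2)]\le3a/K .$$
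Since $\pi_2\ge b$, the first bound follows. Next, $A_1$ contains $\{s_1\le0.4\}$, so $\pi_1\ge ca^2$ by Lemma 4(iii). Since $\rho_1=b/\pi_1$, the second bound follows.

*Step 4: the range $Ka^3\to0$.* We first check that $I_->0$. By (22) and $\rho_2\to1$, the value $g_k(x)$ is nonincreasing in $k$ for $x\le1/4$, and $g_K(1/4)<g_1(1/4)$. Take $\theta_1=1/4$ and $\theta_K$ close to zero. Choose $\theta_2\in(0.2,0.6)$ with $g_2(\theta_2)$ just below $g_1(1/4)$, and spread the remaining mass evenly. The strict inequalities defining $I_-$ hold in a neighborhood of this point.

Hence $I_+>0$. So some point of the simplex has $g_1(\theta_1)<g_j(\theta_j)<g_K(\theta_1)$ with $1<j<K$. By (22), $\theta_1>1/K+\sigma(\rho_1+\rho_K)/2$. Then $g_1(\theta_1)>0$, and so $\theta_j>1/K+\sigma\rho_j/2$. As $\theta_1+\theta_j\le1$, we obtain $\rho_1\le2(1-\rho_2)\to0$. By (23), $\rho_1\le Ca$.

On $A_1$, every $j\ge2$ has $g_j(\theta_j)\le2\rho_1$, and hence $\theta_j\le1/2+Ca$. Lemma 4(ii) and the density bound for $\theta_j$ give
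$$\pi_1\le\mathbb P(\theta_1>1/2)+\mathbb P(s_1\le1/2+Ca)\le2/K+Ca^2\le C'a^2 .$$
Thus $c/K\le b=\pi_1\rho_1\le Ca^3$, which contradicts $Ka^3\to0$.

*Step 5: the range $Ka^3\to\infty$.* We show that $KI_-=o(a^2)$ while $KI_+\ge ca^2$.

First, $\rho_1=o(a)$. If $a\to a_0>0$, this is Step 2. If $a\to0$, then $Y\le-\rho_1^2/10$ on $\{s_1\le0.4,\ \theta_1\le\rho_1/4\}$. That event has probability at least $ca^2-4/(K\rho_1)$, so (21) forces $\rho_1\to0$. Now (23) gives $\rho_1=o(a)$.

The event in $I_-$ requires $g_1(0)<g_j(\theta_j)<g_1(1)$ for some $1<j<K$. This confines $\theta_j$ to an interval of length at most $C\rho_1$ inside $[c,0.6]$. By (4),
$$KI_-\le CK\alpha\rho_1=o(a^2).$$

To bound $I_+$, we first show that $\rho_K\le1-c_1a$ for some $c_1>0$. By (4) and (20),
$$\mathbb P_K(A_K)\ge\sigma Kb\ge\sigma\rho^2\ge e^{-3a}.$$
Under $\mathbb P_K$, the variable $1-\theta_K$ is $\mathrm{Beta}(a-\alpha,1+\alpha)$. Therefore
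$$\mathbb P_K(1-\theta_K\le e^{-5})\le\frac{\Gamma(a+1)\,e^{-5(a-\alpha)}}{\Gamma(a+1-\alpha)\Gamma(1+\alpha)}\le e^{-4a}.$$
It follows that
$$\sigma(1-\rho_K)\pi_K\ge\mathbb E[\theta_K(1-\theta_K);A_K]\ge e^{-5}(e^{-3a}-e^{-4a})/K .$$
The mass $\pi_K$ is the smallest of the $\pi_k$, so $\pi_K\le1/K$. This gives the bound on $\rho_K$.

For $j\ge2$, the zero $x_j=1/K+\sigma\rho_j/2$ of $g_j$ now lies in $[c,\ 1/2-c_1a/3]$. Fix a small $\tau\le c_1/9$, and for $1<j<K$ let
$$F_j=\{x_j+\tau a\le\theta_j\le x_j+2\tau a,\ \ 1-\theta_1-\theta_j\le\tau a\}.$$
These events are disjoint. On $F_j$ we have $\theta_1\ge1/2$ and $\theta_1-\theta_K\ge\theta_1/2$, while $g_i(\theta_i)<0$ for $i\notin\{1,j\}$. Moreover,
$$g_1(\theta_1)\le2\rho_1<2\rho_j\tau a\le y=g_j(\theta_j)\le4\rho_K\tau a<g_K(\theta_1).$$
So $F_j$ is contained in the event defining $I_+$.

Under $\mathbb P_1$, the ratio $(1-\theta_1-\theta_j)/(1-\theta_j)$ is independent of $\theta_j$ and stochastically smaller than $\mathrm{Beta}(a,1)$. Hence $\mathbb P_1(F_j)\ge c\alpha a(\tau a)^a\ge c'\alpha a$. By (4),
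$$KI_+\ge\tfrac12\sum_j\mathbb P_1(F_j)\ge ca^2 .$$
This contradicts $I_+=I_-$. ∎

### A.3 Proof of Theorem 1

Pull the data back to $T$. For equilateral $B$, GDM clusters the points $X_m$ in the Euclidean norm. For any $B$, whitened GDM clusters them in the norm of their inverse sample covariance on $\mathbf 1^\perp$. That norm converges almost surely to a multiple of the Euclidean norm.

The losses are uniformly Lipschitz on the compact set $T^K$. So in both cases the normalized empirical objective converges uniformly to that of Problem 1, almost surely. As in Pollard (1981), the distance from $(\hat\mu_k)$ to the compact set of optimal codebooks tends to zero. Also $\hat C\to0$.

(a) By Lemma 1, $\hat\mu_k\to\rho f_k$ after relabeling. Eventually cluster $k$ contains all sample points in a fixed neighborhood of $f_k$. These points accumulate at $f_k$, which has maximal norm in $T$. So the default $m_k$ tends to $1/\rho$, and (1) tends to $f_k$. The final thresholding is continuous and fixes the true topics.

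(b), (c) A thresholded output has a zero entry, so it is bounded away from every true topic. Suppose instead that no output is thresholded and that each $\hat\beta_k$ is within a small $\epsilon$ of $f_k$. Since $\hat\mu_k\in T$, equation (1) gives $1/m_k\le C$ and
$$\|\hat\mu_k-f_k/m_k\|\le C\epsilon+o(1).$$
So $(\hat\mu_k)$ is within $C\epsilon+o(1)$ of the closed cone of aligned codebooks. Under (c), Lemma 3 puts that cone at positive distance from the optimal codebooks. This bounds $\epsilon$ from below.

Under (b), use the smaller closed cone $\{(tf_k)_k:t\ge0\}$. An optimal codebook in it would have cells $A_k^*$ and so would equal $\mathbf q^*$. Lemma 2 excludes this. ∎

### A.4 Proof of Theorem 2

Put $\epsilon=M^{-1/2}+N^{-1}$. We have $\mathbb E[\bar w_m\mid p_m]=p_m$ and $\mathbb E\|\bar w_m-p_m\|^2\le1/N$. For each fixed $C^2$ function $F$, Taylor's formula and Chebyshev's inequality give
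$$\frac1M\sum_mF(\bar w_m)=\mathbb EF(p_1)+O_P(\epsilon).\tag{24}$$

**Whitening.** The Dirichlet central moments are
$$\mathbb EX^{\otimes2}=\frac{\sum_kf_k^{\otimes2}}{K(a+1)},\qquad\mathbb EX^{\otimes3}=\frac{2\sum_kf_k^{\otimes3}}{K(a+1)(a+2)}.$$
Here $\sum_kf_k^{\otimes2}$ is the projection onto $\mathbf 1^\perp$, and $\|\sum_kf_k^{\otimes3}\|_F^2=(K-1)(K-2)/K$.

Let $C_0$ and $\Sigma$ be the mean and covariance of $p_1$, and define
$$\tilde y(w)=(\Sigma^\dagger)^{1/2}(w-C_0)\big/\sqrt{K(a+1)}.$$
Then $\tilde y(p_m)=QX_m$ for a linear isometry $Q:\mathbf 1^\perp\to\mathbb R^V$. Writing $v_k=Qf_k$, we have
$$\beta_k=C_0+\sqrt{(K-1)(a+1)}\;\Sigma^{1/2}v_k/\|v_k\|.\tag{25}$$

By the moment formulas, the population version of the equation in step 2 is solved by $a$. Its left side has strictly negative derivative on $(0,\infty)$. Since $\Sigma$ has rank exactly $K-1$, the matrices $\hat\Sigma^{1/2}$ and $(\hat\Sigma^\dagger)^{1/2}$ are smooth functions of the sample covariance near $\Sigma$. By (24), these matrices, $\hat C$ and $\hat a$ all have error $O_P(\epsilon)$. In particular,
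$$\max_m\|y_m-\tilde y(\bar w_m)\|=O_P(\epsilon).$$

**The weighted population problem.** If $\theta_k=s_1$, then $\langle X,f_k\rangle\ge\|X\|^2$, and so $\|X-f_k\|^2\le\sigma-\|X\|^2$. The $\omega$-weighted law of $QX$ therefore consists of $K$ congruent pieces of positive mass. Piece $k$ lies within $0.1$ of $v_k$. By symmetry its mean is $tv_k$, with a common $t>0$, and its variance is a common $V_0\le0.01$.

Given $K$ codewords, let $n_k$ be the number within $0.5$ of $v_k$. These balls are disjoint, since $\|v_j-v_k\|=\sqrt2$. The average cost of piece $k$ is bounded as follows.

- If $n_k=0$, it is at least $0.16>2V_0$.
- If $n_k=1$ and that codeword is farther than $0.3$ from $v_k$, it is at least $0.04>V_0$.
- If $n_k=1$ and that codeword is within $0.3$ of $v_k$, the codeword serves the whole piece. The cost is then at least $V_0$, with equality only at $tv_k$.

There are at least as many indices with $n_k=0$ as with $n_k\ge2$. Hence $(tv_k)_k$ is the unique optimum.

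The empirical weighted objective converges in probability at each codebook and is equicontinuous on bounded sets. So $\hat\mu_k\to tv_k$ in probability after relabeling.

**The rate.** Let $\phi_k$ be a smooth function with values in $[0,1]$, equal to $1$ within $0.2$ of $v_k$ and to $0$ beyond $0.3$. With probability tending to one, every document with $\phi_k(\tilde y(\bar w_m))>0$ belongs to cluster $k$. On that event,
$$\big|\mathbf 1\{m\text{ is in cluster }k\}-\phi_k(\tilde y(\bar w_m))\big|\le1-\sum_j\phi_j(\tilde y(\bar w_m)).$$
The function $\omega\cdot(1-\sum_j\phi_j)$ is $C^2$ and vanishes on $QT$. By (24), its sample average is $O_P(\epsilon)$.

We may therefore replace the cluster indicator by $\phi_k$ in the numerator and denominator of the weighted mean $\hat\mu_k$, at a cost of $O_P(\epsilon)$. Applying (24) to both gives
$$\hat\mu_k=\frac{\mathbb E[(\omega\phi_k)(QX)\,QX]}{\mathbb E[(\omega\phi_k)(QX)]}+O_P(\epsilon)=tv_k+O_P(\epsilon).$$
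Comparing step 4 with (25) completes the proof. ∎

## References

- A. Anandkumar, D. Foster, D. Hsu, S. Kakade and Y.-K. Liu (2012). A spectral algorithm for latent Dirichlet allocation. *NIPS*.
- P. Awasthi, A. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar and R. Ward (2015). Relax, no need to round: integrality of clustering formulations. *ITCS*. arXiv:1408.4045.
- D. Blei, A. Ng and M. Jordan (2003). Latent Dirichlet allocation. *JMLR* 3, 993–1022.
- C. Dettmann and M. K. Roychowdhury (2017). Quantization for uniform distributions on equilateral triangles. *Real Analysis Exchange* 42, 149–166.
- Y. Gou and C. Long (2026). The optimal three-point quantizer of the standard Gaussian. arXiv:2611.36858.
- S. Graf and H. Luschgy (2000). *Foundations of Quantization for Probability Distributions*. Springer.
- A. Mulgund (2026). Stochastic domination of Gaussian maxima: a resolution of the Weak Simplex Conjecture. arXiv:2607.14087.
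- A. Nellore and R. Ward (2015). Recovery guarantees for exemplar-based clustering. *Information and Computation* 245. arXiv:1309.3256.
- D. Pollard (1981). Strong consistency of k-means clustering. *Annals of Statistics* 9, 135–140.
- T. Tarpey (1994). Two principal points of symmetric, strongly unimodal distributions. *Statistics & Probability Letters* 20.
- M. Yurochkin, A. Guha and X. Nguyen (2017). Conic Scan-and-Cover algorithms for nonparametric topic modeling. *NIPS*. arXiv:1710.02952.
- M. Yurochkin, A. Guha, Y. Sun and X. Nguyen (2019). Dirichlet Simplex Nest and geometric inference. *ICML*. arXiv:1905.11009.
- M. Yurochkin and X. Nguyen (2016). Geometric Dirichlet Means algorithm for topic inference. *NIPS*. arXiv:1610.09034.
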